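# A Parity Proof of Unlabeled Compression for Maximum Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a finite maximum class of VC dimension $d$, the concepts can be named by the sets of at most $d$ domain points so that the domain of every sample contains the name of exactly one consistent concept. This theorem was stated by Kuzmin and Warmuth (2007) and first proved correctly by Chalopin, Chepoi, Moran and Warmuth (2022). We give a short proof from first principles. The difficult step of the earlier proofs becomes a single observation: two square incidence matrices, one for cubes and one for forbidden labelings, are inverse to each other modulo 2. Multiplied in one order, they visibly give the identity. Multiplied in the other, they show that every sample can be compressed.

**Keywords:** compression schemes, VC dimension, maximum classes, forbidden labelings, linear algebra method

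## 1. Introduction

Suppose a sender holds some labeled points, and a receiver knows only the concept class from which the labels came. The sender may pass on a few of the points, without labels, and the receiver must then produce a concept that agrees with all of the sender's data. For example, let the domain be $n$ points on a line and let the concepts be the rays pointing to the right. The sender passes on the leftmost positive point, or nothing if there is none. The receiver answers with the ray starting at that point, or with the empty concept. There are $n+1$ messages for $n+1$ concepts, so no message is wasted.

Rays are an example of a *maximum* class: a class of VC dimension $d$ on $n$ points that has the largest possible number of concepts, $\binom{n}{\le d}$. Floyd and Warmuth (1995) compressed the samples of any such class to $d$ labeled points. The main theorem of Kuzmin and Warmuth (2007) says that the example is typical: *every finite maximum class of VC dimension $d$ has a scheme that keeps at most $d$ unlabeled points and has exactly one message for each concept.* Some hypothesis on the class is needed, since there is a class of VC dimension 2 with no unlabeled scheme of size 2 (Pálvölgyi and Tardos, 2020).

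The original proof relied on the uniqueness of a certain perfect matching. Chalopin et al. (2022) refuted this uniqueness and gave a correct proof of the theorem. Rubinstein and Rubinstein (2022) simplified and extended that proof, and another proof follows from a recent locality theorem of Guan (2026).

We keep the construction of Chalopin et al. and give a new argument for its correctness. The only result used without proof is that $MN=I$ implies $NM=I$ for square matrices over a field.

**Outline of the paper**

Section 2 fixes notation and proves the classical facts about maximum classes. Section 3 reduces the theorem to a covering property. Section 4 compares our argument with the earlier ones, and Section 5 gives the construction and the parity argument. The complete proof consists of Lemmas 2.1, 3.1 and 5.1 and Theorem 5.2. Section 6 adds some consequences, including the correctness of the original algorithm of Kuzmin and Warmuth. Section 7 closes with an open problem.

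## 2. Definitions

Let $X$ be a domain of $n$ points. A *concept* is a labeling $c:X\to\{0,1\}$, and a *class* $C$ is a set of concepts. For $A\subseteq X$, write $c|A$ for the restriction of $c$ to $A$, and let $C|A=\{c|A: c\in C\}$. The members of $C|A$ are the *samples* of $C$ with domain $A$. The class *shatters* $A$ if $C|A=\{0,1\}^A$, and its *VC dimension* is the largest size of a shattered set.

For $x\in X$, we write $c-x$ and $C-x$ for the restrictions to $X\setminus\{x\}$. A labeling $e$ of $X\setminus\{x\}$ has two extensions $0e$ and $1e$ to $X$. The *reduction* $C^x$ is the class of those $e$ for which both extensions lie in $C$.

An *$S$-cube* is the set of all labelings that agree with some fixed labeling outside $S$. It is closed under flipping the label of any point of $S$, and each labeling of $S$ is extended by exactly one of its members. Its restriction to any $A\supseteq S$ is again an $S$-cube.

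Let $\binom{n}{\le d}=\sum_{i=0}^d\binom ni$. For $d\ge0$, call $C$ *$d$-maximum* if it has VC dimension at most $d$ and $|C|=\binom{n}{\le d}$. For $d\le n$ these are the maximum classes of VC dimension $d$. We also allow $d>n$, in which case $C=\{0,1\}^X$.

Part (a) of the next lemma is Sauer's lemma (Sauer, 1972; Vapnik and Chervonenkis, 1971). The other parts go back to Welzl (1987).

**Lemma 2.1** *Let $C$ have VC dimension at most $d$.*

- *(a) $|C|\le\binom{n}{\le d}$.*
- *(b) If $C$ is $d$-maximum, then so is every $C|A$, and for $d\ge1$ every $C^x$ is $(d-1)$-maximum.*
- *(c) If $C$ is $d$-maximum, then it contains an $S$-cube for every $S\subseteq X$ of size $d$.*

**Proof** We use induction on $n$. If $n=0$ or $d=0$, then $|C|\le1$ and all parts are clear. Otherwise take any $x\in X$. If $C^x$ shatters $S$, then $C$ shatters $S\cup\{x\}$, so $C^x$ has VC dimension at most $d-1$. Hence
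$$|C|=|C-x|+|C^x|\le\binom{n-1}{\le d}+\binom{n-1}{\le d-1}=\binom{n}{\le d},$$
which is (a). Equality forces $C-x$ to be $d$-maximum and $C^x$ to be $(d-1)$-maximum, and deleting points one at a time gives (b). For (c), choose $x\in S$ and take both extensions of each member of an $(S\setminus\{x\})$-cube in $C^x$. ∎

## 3. Unlabeled Compression Scheme

The object we want is defined as in Kuzmin and Warmuth (2007).

**Main definition:** A *representation mapping* for a $d$-maximum class $C$ is a bijection $r$ from $C$ to the subsets of $X$ of size at most $d$ that has *no clashes*: any two distinct concepts $c,c'$ differ somewhere on $r(c)\cup r(c')$.

It is easier to build the inverse of $r$. Suppose that a concept $c_S\in C$ is given for every $S\subseteq X$ of size at most $d$. A sample $s\in C|A$ is *covered* if $s=c_S|A$ for some $S\subseteq A$. The family $(c_S)$ *covers* $C$ if all samples of $C$ are covered. By a count that Kuzmin and Warmuth also use, nothing more needs to be checked.

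**Lemma 3.1** *If $(c_S)$ covers a $d$-maximum class $C$, then $r(c_S):=S$ defines a representation mapping. Moreover, for every sample $s\in C|A$ there is exactly one $c\in C$ with $c|A=s$ and $r(c)\subseteq A$.*

**Proof** For each $A$, the map $S\mapsto c_S|A$ takes the subsets of $A$ of size at most $d$ onto $C|A$. Both sides have $\binom{|A|}{\le d}$ elements by Lemma 2.1(b), so this map is a bijection. The case $A=X$ shows that $r$ is a well-defined bijection. The case $A=S\cup T$ shows that $c_S$ and $c_T$ do not clash when $S\ne T$. The general case is the last claim. ∎

The sender thus compresses $s$ to this set $r(c)$, and the receiver recovers $c$ by inverting $r$.

## 4. Comparison with Old Proofs

The easy half of the construction is due to Kuzmin and Warmuth. A scheme for $C^x$, used twice, takes care of the set
$$K=\{0e,\,1e: e\in C^x\}.$$
The difficulty is to match the remaining concepts, which form $\mathrm{tail}_x(C)=C\setminus K$, with the remaining sets, which are the $d$-subsets of $X\setminus\{x\}$. This has been approached in four ways.

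- Kuzmin and Warmuth (2007) decompose the tail along a second point and run a double induction to show that a perfect matching exists and is unique. The uniqueness claim (their Theorem 6.5, numbered 10 in the journal version) is false.
- Chalopin et al. (2022) match each set $S$ with a distinguished vertex of the $S$-cube of the class, which they call its source. To prove that this is a bijection (Proposition 5.2 of their arXiv version), they follow the sources through restrictions and reductions of a pair of maximum classes.
- Rubinstein and Rubinstein (2022) obtain such a bijection for suitable pairs of ample classes, that is, classes with as many concepts as shattered sets. They use the theory of these classes, a correspondence between cubes and complementary cubes, and projections of the pair.
- Guan (2026, Theorem 4.1 and Corollary 4.2) shows that clashes need only be excluded inside shattered sets. His induction on the domain transfers this hypothesis to every restriction and reduction. It then relates the numbers of sets assigned to adjacent concepts, and propagates this relation through the hypercube.

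Our concepts $c_S$ are the sources of Chalopin et al., and the cubes and forbidden labelings that define them already appear in Floyd and Warmuth (1995). What changes is that the tail is handled by one matrix product. There is no inner induction, no analysis of how sources behave under reduction, and no theory of ample classes. The last two papers also prove results beyond maximum classes, which we do not reprove.

The algebraic device is classical. Inverting an incidence matrix by the parity of intersections is the "Oddtown" argument (Berlekamp, 1969; Babai and Frankl, 1992), and reversing a product of incidence matrices is familiar from symmetric designs (Ryser, 1950). Linear algebra has also been used to prove Sauer's lemma (Frankl and Pach, 1983; Gurvits, 1997). We know of no earlier use of this device for representation mappings.

## 5. Parity Argument for Constructing an Unlabeled Compression Scheme

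The construction is given in Figure 5.1. Every set of size at most $d$ receives exactly one concept. Step 3 is justified by Lemma 2.1: the class $C^x|S$ has $\binom{d}{\le d-1}=2^d-1$ members, and $C$ contains an $S$-cube.

> **Input:** a $d$-maximum class $C$ on $X$.
> **Output:** a concept $c_S\in C$ for each $S\subseteq X$ of size at most $d$.
>
> 1. If $d=0$ or $X=\emptyset$, let $c_\emptyset$ be the only concept of $C$ and stop. Otherwise pick $x\in X$ and recursively construct the family $(e_R)$ for the $(d-1)$-maximum class $C^x$.
> 2. For each $R\subseteq X\setminus\{x\}$ of size less than $d$, put $c_R=0e_R$ and $c_{R\cup\{x\}}=1e_R$.
> 3. For each $S\subseteq X\setminus\{x\}$ of size $d$, let $f_S$ be the one labeling of $S$ missing from $C^x|S$, called the *forbidden labeling*. Take an $S$-cube $Q_S\subseteq C$ and let $c_S$ be its member that extends $f_S$.

Figure 5.1: The recursive construction.

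The key lemma concerns only cubes and makes no mention of VC dimension.

**Lemma 5.1 (Parity Lemma)** *Let $W\subseteq\{0,1\}^A$, and let $\mathcal S$ be a family of $d$-subsets of $A$ with $|\mathcal S|=|W|$. For each $S\in\mathcal S$, let $P_S\subseteq\{0,1\}^A$ be an $S$-cube and let $f_S$ be a labeling of $S$. Assume that for all $S,T\in\mathcal S$, every member of $P_S$ that extends $f_T$ lies in $W$. Then for each $w\in W$ there is an $S\in\mathcal S$ such that $w\in P_S$ and $w$ extends $f_S$.*

**Proof** Define two square matrices over the field with two elements by
$$M(S,w)=[\,w\in P_S\,],\qquad N(w,T)=[\,w\text{ extends }f_T\,]\qquad(S,T\in\mathcal S,\ w\in W),$$
where $[\cdot]$ is 1 if the condition holds and 0 otherwise. By assumption, $(MN)(S,T)$ is the parity of the number of members of $P_S$ that extend $f_T$. If $S=T$, there is exactly one such member. If $S\ne T$, flipping the label of a fixed point of $S\setminus T$ pairs them off. Thus $MN=I$, and therefore $NM=I$. In particular,
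$$\sum_{S\in\mathcal S}N(w,S)\,M(S,w)=1$$
for each $w\in W$, so some term of this sum is nonzero. ∎

**Theorem 5.2** *Every finite $d$-maximum class $C$ has a representation mapping $r$ such that each sample $s\in C|A$ agrees with exactly one concept $c\in C$ satisfying $r(c)\subseteq A$.*

**Proof** By Lemma 3.1, it suffices to show that the family of Figure 5.1 covers $C$. We use induction on $d$. The claim is trivial if $d=0$ or $X=\emptyset$. Otherwise fix $A\subseteq X$, let $B=A\setminus\{x\}$ and $m=|B|$, and let $K=\{0e,1e:e\in C^x\}\subseteq C$.

*Samples in $K|A$.* If $s\in K|A$, then $s|B$ is a sample of $C^x$. By induction, $s|B=e_R|B$ for some $R\subseteq B$. So $s$ is covered by $c_{R\cup\{x\}}$ if $x\in A$ and $s(x)=1$, and by $c_R$ otherwise.

*The other samples.* Let $W=(C|A)\setminus(K|A)$. By Lemma 2.1(b),
$$|W|=\begin{cases}\binom{m}{\le d}-\binom{m}{\le d-1}&\text{if }x\notin A,\\[4pt] \binom{m+1}{\le d}-2\binom{m}{\le d-1}&\text{if }x\in A.\end{cases}$$
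In both cases $|W|=\binom md$, which is the size of the family $\mathcal S$ of all $d$-subsets of $B$. For $S\in\mathcal S$, put $P_S=Q_S|A\subseteq C|A$. No member of $K|A$ extends a forbidden labeling $f_T$ with $T\in\mathcal S$, so every member of $P_S$ that does so lies in $W$. By the Parity Lemma, each $w\in W$ is the member of $Q_S|A$ that extends $f_S$, for some $S\subseteq B$. This says that $w=c_S|A$, so $w$ is covered. ∎

As an illustration, take the running example of Kuzmin and Warmuth, with $d=2$, $A=X=\{x_1,\dots,x_4\}$ and $x=x_1$. Here $C^x=\{000,010,011,100\}$, and $W$ consists of $0110$, $0111$ and $0101$.

| $S$ | $Q_S$ | $f_S$ | $c_S$ |
|---|---|---|---|
| $\{x_2,x_3\}$ | $0{*}{*}0$ | $11$ | $0110$ |
| $\{x_2,x_4\}$ | $0{*}1{*}$ | $11$ | $0111$ |
| $\{x_3,x_4\}$ | $01{*}{*}$ | $01$ | $0101$ |

With sets and samples in this order, the two mutually inverse matrices are
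$$M=\begin{pmatrix}1&0&0\\1&1&0\\1&1&1\end{pmatrix},\qquad N=\begin{pmatrix}1&0&0\\1&1&0\\0&1&1\end{pmatrix}.$$

## 6. Miscellaneous Lemmas

The proof of the theorem is complete. This section returns to three further points in the paper of Kuzmin and Warmuth. The first is a correct substitute for their uniqueness claim.

**Lemma 6.1** *Let $C$ be $d$-maximum with $d\ge1$. Join each concept of $\mathrm{tail}_x(C)$ to the forbidden labelings $f_S$ that it extends. The resulting bipartite graph has an odd number of perfect matchings.*

**Proof** Modulo 2, this number is the determinant of the matrix $N$ obtained for $A=X$, and $N$ is invertible. ∎

Second, they phrase their theorem as the correctness of their Tail Matching Algorithm (Theorem 6.6, numbered 11 in the journal version). This form of the theorem holds too. The algorithm performs Steps 1 and 2 of Figure 5.1. In place of Step 3, the following subroutine assigns the $d$-subsets $S$ of $X\setminus\{x\}$ to the concepts of $\mathrm{tail}_x(C)$.

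If $d=0$, the only concept receives $\emptyset$, and if $d=n$, there is nothing to assign. Otherwise the subroutine picks $y\ne x$ and calls itself on $C-y$ and on $C^y$. For a given $S$, let $t$ be the concept that receives $S$ in the first call (if $y\notin S$) or $S\setminus\{y\}$ in the second (if $y\in S$). Then $S$ is passed to an extension of $t$ in $\mathrm{tail}_x(C)$. When $t$ receives a set in both calls, a tie rule applies: the set containing $y$ goes to the extension of $t$ that carries its forbidden labeling, and the other set goes to the other extension.

**Lemma 6.2** *The subroutine assigns each $S$ to $c_S$. Hence the Tail Matching Algorithm returns a representation mapping.*

**Proof** By the proof of Theorem 5.2 with $A=X$, the concepts $c_S$ of Step 3 list $\mathrm{tail}_x(C)$ without repetition. Also, $c_S$ is the only concept $c$ with the following property:

(†) $c$ lies in an $S$-cube of $C$, and every concept of $C$ that agrees with $c$ on $S$ agrees with it on $x$.

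Indeed, $C$ has only one $S$-cube, since two would shatter a set of size $d+1$. Every labeling of $S$ other than $f_S$ occurs in $K$ with both labels on $x$. Since $S\cup\{x\}$ is not shattered, $f_S$ occurs in $C$ with only one. For $d=0$, the only concept trivially satisfies (†).

Now use induction on $n$, where we may assume $0<d<n$. If $y\notin S$, then $c_S-y$ satisfies (†) for $S$ in $C-y$. If $y\in S$, it satisfies (†) for $S\setminus\{y\}$ in $C^y$, because every concept of $C^y$ extends to a concept of $C$ that agrees with $c_S$ on $y$. In either case, by induction, $S$ is passed to an extension of $c_S-y$ in $\mathrm{tail}_x(C)$.

If $c_S$ is the only such extension, we are done. Otherwise the second one is $c_T$ for some $T\neq S$. Each call gives at most one set to $c_S-y=c_T-y$, so exactly one of $S$ and $T$ contains $y$. Since $c_S|S=f_S$ and $c_T|T=f_T$, the tie rule sends $S$ to $c_S$ and $T$ to $c_T$. ∎

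Third, their Open Problem 7.1 asks whether every nesting of maximum classes comes from a representation mapping. A positive answer is implicit in Chalopin et al. (2022), and it also follows directly from the Parity Lemma.

**Lemma 6.3** *Let $C_0\subset C_1\subset\dots\subset C_d$, where $C_k$ is $k$-maximum. Then $C_d$ has a representation mapping $r$ with $C_k=\{c:|r(c)|\le k\}$ for all $k$.*

**Proof** Let $c_\emptyset$ be the concept of $C_0$. For $|S|=k\ge1$, let $c_S$ be the member of an $S$-cube of $C_k$ that extends the labeling missing from $C_{k-1}|S$. For any $A$, the set $W=(C_k|A)\setminus(C_{k-1}|A)$ has $\binom{|A|}{k}$ members. As in Theorem 5.2, the Parity Lemma shows that each of them is $c_S|A$ for a $k$-subset $S$ of $A$. By induction on $k$, the family $(c_S)_{|S|\le k}$ covers $C_k$. Now apply Lemma 3.1 to each $C_k$. ∎

## 7. Conclusions and Combinatorial Open Problems

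Unlabeled compression for maximum classes rests on two facts. A cube contains an odd number of extensions of its own forbidden labeling and an even number of extensions of any other. Equality in Sauer's lemma makes the two incidence matrices square, so their product can be reversed.

Whether every ample class has a clash-free bijection onto its shattered sets was asked by Chalopin et al. (2022), and the answer is positive up to VC dimension 3 (Guan, 2026). The proof of the Parity Lemma does not need the sets in $\mathcal S$ to have equal size, only that none contains another. For a general ample class, however, the sets left over for the tail can be nested. The pairing argument then shows only that $MN$ is triangular.

**Open Problem 7.1.** *Is there a version of the Parity Lemma for nested sets that yields representation mappings for all ample classes?*

## References

L. Babai and P. Frankl. *Linear Algebra Methods in Combinatorics*. Lecture notes, University of Chicago, 1992.

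E. R. Berlekamp. On subsets with intersections of even cardinality. *Canadian Mathematical Bulletin*, 12:471–474, 1969.

J. Chalopin, V. Chepoi, S. Moran, and M. K. Warmuth. Unlabeled sample compression schemes and corner peelings for ample and maximum classes. *Journal of Computer and System Sciences*, 127:1–28, 2022. arXiv:1812.02099.

S. Floyd and M. K. Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21(3):269–304, 1995.

P. Frankl and J. Pach. On the number of sets in a null $t$-design. *European Journal of Combinatorics*, 4:21–23, 1983.

K. Guan. Ample classes of VC dimension 3 have unlabeled sample compression schemes of size 3. arXiv:2612.41877, 2026.

L. Gurvits. Linear algebraic proofs of VC-dimension based inequalities. In *EuroCOLT '97*, pages 238–250. Springer, 1997.

D. Kuzmin and M. K. Warmuth. Unlabeled compression schemes for maximum classes. *Journal of Machine Learning Research*, 8:2047–2081, 2007.

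D. Pálvölgyi and G. Tardos. Unlabeled compression schemes exceeding the VC-dimension. *Discrete Applied Mathematics*, 276:102–107, 2020.

J. H. Rubinstein and B. I. P. Rubinstein. Unlabelled sample compression schemes for intersection-closed classes and extremal classes. In *Advances in Neural Information Processing Systems 35*, 2022. arXiv:2210.05455.

H. J. Ryser. A note on a combinatorial problem. *Proceedings of the American Mathematical Society*, 1:422–424, 1950.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory (A)*, 13:145–147, 1972.

V. N. Vapnik and A. Y. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16(2):264–280, 1971.

E. Welzl. Complete range spaces. Unpublished notes, 1987.
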